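# The Fastest Consensus under Misaligned Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a consensus network can be made by misaligning its agents on purpose. The agents are planar single integrators on a fixed, connected, unweighted, undirected graph, and each rotates its usual input by a constant angle of magnitude less than $\pi/2$. Speed is measured by the worst-case time needed to reduce the Laplacian energy by a factor of four. We show that for every such graph the best time is, up to absolute constants, $1/\sqrt{\lambda_2(\Delta L)}$, where $L$ is the Laplacian and $\Delta$ is the degree matrix. Aligned agents need time of order $1/\lambda_2(L)$. Up to an absolute constant, no control law does better if it obeys the same speed bound and never increases the energy. In three dimensions, rotations by less than $\pi/2$ always need time at least $1/(18\lambda_4(L))$.

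## I. Introduction

In the standard consensus algorithm, each agent moves along the sum of the displacements to its neighbors [1]. Ahn, Trinh and Lee [2] studied what happens when agent $k$ carries out this command in a frame rotated by an angle $\theta_k$. They proved that consensus survives on a connected undirected graph if $|\theta_k|<\pi/2$ for all $k$. They also recommended small angles, since convergence can otherwise be very slow.

Their Table I contains a hint in the opposite direction. For one five-agent graph, the smallest real part of a nonzero eigenvalue is $1.5857$ with aligned frames and $1.6200$ with a certain misalignment. A rotation leaves the magnitude of an agent's input unchanged, and it requires no memory and no additional measurement. We therefore ask: *for a given graph, how fast is the fastest misalignment?*

Earlier work on rotated inputs mainly concerns stability and steady-state behavior. Ren [3] treated a rotation common to all agents, which on an undirected graph only lowers the rate. Mismatched compasses in formation control were studied in [4], and phase conditions for heterogeneous agents in [5]. Li, Li and Rajan [6] observed numerically that the angles affect the rate, and left the relationship for later work.

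Known methods of acceleration use other resources. One can redesign the edge weights [7], [8], add memory [9]–[11], or lift the state space [12], [13]. Memory and lifting give the familiar square-root gains, and [11] reaches time linear in the number $n$ of agents. The closest idea is the acceleration of a gradient flow by a skew-symmetric perturbation [14]. There the perturbation may couple all coordinates and enlarge the vector field. Here the only freedom is one angle per agent.

The contributions of this paper are as follows.

1. For every connected unweighted undirected graph, we determine up to absolute constants the least consensus time over constant planar angles $|\theta_k|<\pi/2$ (Theorem 2). It is governed by the Laplacian *multiplied* by the degrees, and it is always $O(\sum_k 1/d_k)$.
2. The matching lower bound holds for every control that obeys the same speed bound and does not increase the energy (Theorem 1).
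3. In odd dimensions we prove an obstruction to this kind of acceleration (Theorem 3).

To our knowledge, the optimal speed of this model has not been determined before. The main difficulty is to choose the signs of the angles without losing a factor that depends on the degrees. We obtain them from a theorem on graph orientations modulo an integer [15], [16], applied to a suitable random tree.

Section II formulates the problem, and Section III contains the analysis. Section IV gives examples, Section V discusses limitations, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ vertices. Its degrees are $d_k$, the smallest is $\delta$, and $\Delta=\operatorname{diag}(d_k)$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Identifying the plane with $\mathbb C$, the model of [2] is
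$$
\dot z=-DLz,\qquad D=\operatorname{diag}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n}).\tag{1}
$$
We call $\theta$ *admissible* if $|\theta_k|<\pi/2$ for all $k$. The energy
$$
E(z)=z^*Lz=\sum_{kl\in\mathcal E}|z_k-z_l|^2
$$
is the Lyapunov function of [2]. Along (1), $\dot E=-2\sum_k\cos\theta_k\,|(Lz)_k|^2\le0$. Define the *consensus time* and its optimum by
$$
\tau(\theta)=\inf\{t\ge0:\ E(z(t))\le\tfrac14E(z(0))\text{ for every }z(0)\},\qquad
\tau^*=\inf_{\theta\text{ admissible}}\tau(\theta).
$$
For aligned agents, $\tau(0)=(\ln2)/\lambda_2$.

Put $N(x)=\sum_k|x_k|^2/d_k$, and call $x\in\mathbb C^n$ *centered* if $\sum_kx_k/d_k=0$. Define $\gamma>0$ by
$$
\gamma^2=\min_{x\neq0\text{ centered}}\frac{E(x)}{N(x)}=\lambda_2(\Delta L),\tag{2}
$$
the smallest nonzero eigenvalue of $\Delta L$. Centering minimizes $N(x-a\mathbf 1)$ over $a$, so $\delta\lambda_2\le\gamma^2\le d_{\max}\lambda_2$.

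We also need
$$
\gamma\le\sqrt2\,\delta.\tag{3}
$$
To see this, let $x$ be the indicator of a vertex $k$ of degree $\delta$. Then $E(x)=\delta$ and $\min_aN(x-a\mathbf 1)=(\delta+1/\beta)^{-1}$, where $\beta=\sum_{l\ne k}1/d_l\ge1$. Hence $\gamma^2\le\delta(\delta+1)\le2\delta^2$.

## III. Convergence Time Analysis

We begin with a speed limit that does not depend on how the inputs are generated.

**Theorem 1.** *Let $v$ be a real minimizer in (2), and let $\kappa\ge1$. Let $z(t)$ be absolutely continuous, with $z(0)=v$. Suppose that $|\dot z_k|\le|(Lz)_k|$ for all $k$ and almost all $t$, and that $E(z(t))\le\kappa^2E(v)$ for all $t$. Then*
$$
E(z(t))^{1/2}\ge(1-\sqrt2\,\kappa\gamma t)\,E(v)^{1/2}.
$$
*In particular, $\tau^*\ge1/(2\sqrt2\,\gamma)$.*

*Proof.* Normalize $N(v)=1$, so that $E(v)=\gamma^2$ and $Lv=\gamma^2\Delta^{-1}v$. Let $g(t)=\sum_kv_kz_k(t)/d_k$, so that $g(0)=1$. Since $|(Lz)_k|^2/d_k\le\sum_{l\sim k}|z_k-z_l|^2$, the Cauchy–Schwarz inequality gives
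$$
|\dot g|\le N(\dot z)^{1/2}\le(2E(z))^{1/2}\le\sqrt2\,\kappa\gamma .
$$
On the other hand, $\gamma^2|g|=|v^TLz|\le\gamma E(z)^{1/2}$. This proves the inequality. For admissible angles, take $\kappa=1$. ∎

The next four lemmas serve to construct angles that attain this order. For admissible $\theta$, write
$$
C(x)=\sum_k\cos\theta_k\,|x_k|^2,\qquad S(x)=\sum_k\sin\theta_k\,|x_k|^2 .
$$

**Lemma 1.** *Let $\theta$ be admissible, $T>0$ and $b\ge0$. Suppose that for every $x\in\mathbb C^n$,*
$$
|S(x)|\le\sqrt{T\,E(x)\,C(x)}+b\,C(x),\tag{4}
$$
$$
\min_{a\in\mathbb C}C(x-a\mathbf 1)\le T\,E(x).\tag{5}
$$
*Put $\psi=1/(2(b+2)^2T)$. Then every nonzero eigenvalue of $DL$ has real part at least $\psi$, and $\tau(\theta)\le2\pi/\psi$.*

*Proof.* Give $\mathbb C^n/\mathbb C\mathbf 1$ the inner product $x^*Ly$ and the norm $\|x\|=E(x)^{1/2}$. Let $H$ be the operator induced by $DL$. We first show that
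$$
\|(H-\mathrm i\omega)x\|\ge\psi\|x\|\qquad\text{for all }x\text{ and all }\omega\in\mathbb R.\tag{6}
$$

Let $\|x\|=1$, and use (5) to choose a representative with $C(x)\le T$. Put $u=DLx\in\mathbb C^n$ and $\eta=\|u-\mathrm i\omega x\|$. Suppose that $\eta<\psi$, so that $T\eta<1/8$.

Since $Lx=D^*u$, we have $x^*Lu=u^*Du=C(u)+\mathrm iS(u)$. If $u'$ is the component of $u$ orthogonal to $x$, then
$$
\eta^2=C(u)^2+(S(u)-\omega)^2+\|u'\|^2,\qquad \|u\|^2=C(u)^2+S(u)^2+\|u'\|^2.
$$
Thus $C(u)\le\eta$, and (4) gives
$$
\|u\|\le|S(u)|+\eta\le\sqrt{T\eta}\,\|u\|+(b+1)\eta .
$$
Consequently $\|u\|\le2(b+1)\eta$.

By (4), the Hermitian form $S$ is bounded in absolute value by the positive definite form $Q_0=\frac T2E+(b+\frac12)C$. Its polarization therefore satisfies $|S(x,u)|\le\sqrt{Q_0(x)Q_0(u)}$. With $Q=Q_0+C$, we obtain
$$
1=x^*Lx=x^*D^*u\le\sqrt{Q(x)Q(u)} .
$$
However, $Q(x)\le(b+2)T$ and $Q(u)\le2(b+1)^2T\eta^2+(b+\frac32)\eta$. Hence
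$$
Q(x)Q(u)\le2(b+2)^3(T\eta)^2+(b+2)^2T\eta<\frac1{2(b+2)}+\frac12<1 .
$$
This contradiction proves (6).

An eigenvalue $\lambda$ of $H$ has $\operatorname{Re}\lambda\ge0$, because the energy does not increase. Taking $\omega=\operatorname{Im}\lambda$ in (6) gives $\operatorname{Re}\lambda\ge\psi$.

For the time bound we use a cutoff argument of Gearhart–Prüss type, as in [17]. Let $\chi(t)=\sin(\pi t/t_0)$ on $[0,t_0]$, and let $\chi=0$ elsewhere. A solution of (1) satisfies $(\frac d{dt}+H)(\chi z)=\dot\chi z$. By Plancherel's theorem and (6),
$$
\psi^2\int\chi^2\|z\|^2dt\le\int\dot\chi^2\|z\|^2dt .
$$
Since $\|z(t)\|$ is nonincreasing, $\psi\|z(t_0)\|\le(\pi/t_0)\|z(0)\|$. Now take $t_0=2\pi/\psi$. ∎

Condition (5) favors small cosines, so the angles should be close to $\pm\pi/2$. Condition (4) then requires their signs to cancel at all scales. To find such signs we use the following theorem of Hasanvand, which refines a theorem of Lovász, Thomassen, Wu and Zhang [15].

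**Lemma 2** ([16, Corollary 2]). *Let $q\ge3$, and let $\Gamma$ be a loopless $(3q-3)$-edge-connected multigraph. Let $p$ be an integer function on its vertices whose sum is congruent modulo $q$ to the number of edges. Then $\Gamma$ has an orientation whose out-degrees satisfy $d^+(k)\equiv p(k)\pmod q$ and*
$$
\lfloor d_\Gamma(k)/2\rfloor-(q-1)\le d^+(k)\le\lceil d_\Gamma(k)/2\rceil+(q-1).
$$

The next lemma is a weighted form of [16, Corollary 4], with a provision for an odd number of vertices.

**Lemma 3.** *Let $\mathcal T$ be a random tree on a finite vertex set $U$, with $|U|\ge2$ and rational edge probabilities. Fix $o\in U$. There are deterministic numbers $\sigma_k\in\{\pm1\}$ for $k\neq o$, and $\sigma_o\in\{0,\pm1\}$, such that*
$$
\Big|\sum_{k\in U}\sigma_kf_k\Big|\le3\,\mathbb E\sum_{kl\in\mathcal T}|f_k-f_l|\qquad\text{for every }f\in\mathbb R^U .
$$

*Proof.* Let $w_{kl}=\mathbb P(kl\in\mathcal T)$. Choose an even $q\ge4$ such that all $qw_{kl}$ are even integers. Form $\Gamma$ by joining $k$ and $l$ with $3qw_{kl}$ parallel edges. All its degrees are even. Since $\mathcal T$ crosses every cut, $\Gamma$ is $3q$-edge-connected.

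Let $U'=U$ if $|U|$ is even, and $U'=U\setminus\{o\}$ otherwise. Set $p(k)=d_\Gamma(k)/2+q/2$ on $U'$, and $p(k)=d_\Gamma(k)/2$ off $U'$. The congruence required in Lemma 2 holds because $|U'|$ is even.

The resulting orientation has $|d^+(k)-d_\Gamma(k)/2|<q$. Hence $\sigma_k=(d^+(k)-d^-(k))/q$ equals $\pm1$ on $U'$ and $0$ off $U'$. Finally, $q\sum_k\sigma_kf_k$ is the sum of $f_k-f_l$ over all arcs $k\to l$, which gives the inequality. ∎

We now construct the random forest to which Lemma 3 will be applied. Its edges need not belong to $\mathcal G$; it serves only to select the angles. The first step uses the local minima of a random order, as in the probabilistic proof of the Caro–Wei bound [18]. The link between $\sum_k1/d_k$ and spanning trees of small resistance goes back to [19].

**Lemma 4.** *There are a random forest $\mathcal F$ on $\mathcal V$, defined on a finite uniform probability space, and numbers $0<\mu_k<5/\gamma$ with the following properties. Write $M(x)=\sum_k\mu_k|x_k|^2$.*

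*(i) If $x$ is centered, then $M(x)\le100\,E(x)/\gamma^2$.*

*(ii) For every $x$,*
$$
\mathbb E\sum_{kl\in\mathcal F}|x_k-x_l|\,(|x_k|+|x_l|)\le\sqrt{24\,E(x)M(x)} .
$$

*(iii) If $\gamma>1$, then each component of $\mathcal F$ has one distinguished root, and $\mathbb P(k\text{ is a root})\le\mu_k$.*

*(iv) If $\gamma\le1$, then $\mathcal F$ is a tree, and every centered $x$ satisfies $\max_k|x_k|^2\le49\,E(x)/\gamma$.*

*Proof.* We build three forests $F_0,F_1,F_2$, whose edges $e$ carry lengths $r_e>0$. Write
$$
E_i(x)=\sum_{e=kl\in F_i}|x_k-x_l|^2/r_e .
$$
The only randomness is a uniform ordering of $\mathcal V$. All later choices follow fixed rules that do not depend on $x$.

*Step 1: a forest of short edges.* Let $\phi(k)$ be the earliest vertex among $k$ and its neighbors. Each of these $d_k+1$ vertices is equally likely to be $\phi(k)$. Call $k$ a root if $\phi(k)=k$. Join every other $k$ to $\phi(k)$ by an edge of length $1/d_k$. Iterating $\phi$ always ends at a root, so these edges form a forest $F_0$ with one root in each component.

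Put $\nu_k=1$ for roots and $\nu_k=1/d_k$ otherwise. Let $N_0(x)=\sum_k\nu_k|x_k|^2$. Then $\mathbb E\nu_k=2/(d_k+1)$, and
$$
\mathbb E N_0\le2N,\qquad
\mathbb EE_0=\sum_k\frac{d_k}{d_k+1}\sum_{l\sim k}|x_k-x_l|^2\le2E .\tag{7}
$$

For a component $K$ of $F_0$, let $N_K$ and $E_K$ be its contributions to $N_0$ and $E_0$. We claim that
$$
|x_k|^2\le2N_K+2E_K\qquad(k\in K).\tag{8}
$$
Follow $k_0=k,\ k_1=\phi(k_0),\dots$ up to the first index $s$ with $\nu_{k_0}+\dots+\nu_{k_s}\ge1$. This happens at the root at the latest. Some $j\le s$ has $|x_{k_j}|^2\le N_K$. The path from $k$ to $k_j$ has length less than $1$, so $|x_k-x_{k_j}|^2\le E_K$ by Cauchy–Schwarz. This proves (8).

*Step 2: connecting the components.* We define $F_1$, a bound $\bar r$ on its edge lengths, and a marked endpoint $j_e$ for each of its edges. Put $B=\sum_{e\in F_1}r_e|x_{j_e}|^2$. On an edge $\{k,\phi(k)\}$ of $F_0$, the marked endpoint is $k$.

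If $\gamma>1$, let $F_1=F_0$ and $\bar r=1/\delta$. Then
$$
B\le N,\qquad\mathbb EE_1\le2E.\tag{9}
$$

If $\gamma\le1$, extend $F_0$ to a spanning tree $F_1$ by edges of $\mathcal G$. Give the added edges length $1$, and let $\bar r=1$. The added edges form a tree on the components of $F_0$. Root that tree, and mark the endpoint of each added edge that lies in the child component. Each component receives at most one such mark, so (8) gives $B\le3N_0+2E_0$. Also $E_1\le E_0+E$. By (7),
$$
\mathbb EB\le6N+4E,\qquad\mathbb EE_1\le3E.\tag{10}
$$

In both cases $\bar r\le\sqrt2/\gamma$, where we use (3) when $\gamma>1$.

*Step 3: reducing the degrees.* Root each component of $F_1$, using the roots of Step 1 when $\gamma>1$. For each vertex $u$, list its children $v_1,v_2,\dots$ so that the lengths $r_j$ of the edges $uv_j$ are nondecreasing. For $j\ge2$, replace $uv_j$ by $v_{j-1}v_j$, keeping the length $r_j$.

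The result $\mathcal F=F_2$ is a forest with the same components as $F_1$ and maximum degree at most $3$. Since $r_{j-1}\le r_j$,
$$
\frac{|x_{v_j}-x_{v_{j-1}}|^2}{r_j}\le\frac{2|x_{v_j}-x_u|^2}{r_j}+\frac{2|x_{v_{j-1}}-x_u|^2}{r_{j-1}} .
$$
Thus $E_2\le4E_1$, and $\mathbb EE_2\le12E$.

Each edge $e$ of $F_1$ corresponds to an edge $k_el_e$ of $F_2$, where $k_e$ is the child endpoint of $e$. Minkowski's inequality with weights $r_e\le\bar r$ gives
$$
\Big(\sum_er_e|x_{k_e}|^2\Big)^{1/2}\le\sqrt B+\bar r\sqrt{E_1},\qquad
\Big(\sum_er_e|x_{l_e}|^2\Big)^{1/2}\le\sqrt B+3\bar r\sqrt{E_1}.
$$
Let $\mu_k$ be the expected total length of the edges of $F_2$ at $k$. Then $\mu_k\le3\bar r<5/\gamma$, and
$$
M(x)=\mathbb E\sum_er_e(|x_{k_e}|^2+|x_{l_e}|^2)\le4\,\mathbb EB+20\,\bar r^2\,\mathbb EE_1 .\tag{11}
$$

*Step 4: verification.* If $\gamma\le1$, then (10) and (11) give $M\le24N+76E$. If $\gamma>1$, then (9) and (11) give $M\le4N+80E/\gamma^2$. In both cases (i) follows from (2).

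By Cauchy–Schwarz, the left side of (ii) is at most $\sqrt{\mathbb EE_2\cdot2M}$. This proves (ii).

If $\gamma>1$, a vertex $k$ that is not a root lies on an edge of $F_2$ of length $1/d_k$. Hence $\mu_k\ge1/(d_k+1)=\mathbb P(k\text{ is a root})$, which proves (iii) and $\mu_k>0$.

If $\gamma\le1$, then $\mathcal F$ is a spanning tree, so again $\mu_k>0$. Let $x$ be real and centered, and fix $k$. Some $l$ has $x_kx_l\le0$, and therefore
$$
x_k^2\le\big|\,x_k|x_k|-x_l|x_l|\,\big|\le\sum_{ij\in\mathcal F}|x_i-x_j|(|x_i|+|x_j|).
$$
Take expectations and use (i) and (ii) to get $x_k^2\le\sqrt{2400}\,E(x)/\gamma\le49E(x)/\gamma$. For complex $x$, add the bounds for the real and imaginary parts. ∎

We can now answer the question posed in the Introduction.

**Theorem 2.** *There is an absolute constant $K$ such that, for every connected simple graph with $n\ge2$,*
$$
\frac1{2\sqrt2\,\sqrt{\lambda_2(\Delta L)}}\ \le\ \tau^*\ \le\ \frac K{\sqrt{\lambda_2(\Delta L)}} .
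$$
*More precisely, there is an admissible $\theta$ with $\tau(\theta)\le K/\gamma$ for which every nonzero eigenvalue of $DL$ has real part at least $2\pi\gamma/K$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, take $\mathcal F$ and $\mu$ from Lemma 4.

If $\gamma\le1$, apply Lemma 3 to $\mathcal T=\mathcal F$, with any $o\in\mathcal V$. If $\gamma>1$, add a new vertex $o$, join it to all roots of $\mathcal F$, and apply Lemma 3 to the resulting tree. In either case take $f_k=|x_k|^2$ on $\mathcal V$, and set $f_o=0$ if $o$ is new. By (ii) and (iii),
$$
\Big|\sum_{k\in\mathcal V}\sigma_k|x_k|^2\Big|\le
\begin{cases}3\sqrt{24EM},&\gamma\le1,\\[2pt] 3\sqrt{24EM}+3M,&\gamma>1.\end{cases}\tag{12}
$$

Choose the angles
$$
\theta_k=\sigma_k\arccos(\gamma\mu_k/5),\qquad k\in\mathcal V.
$$
They are admissible because $0<\gamma\mu_k/5<1$. For every $k$, including a possible vertex with $\sigma_k=0$, we have
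$$
\cos\theta_k\ge\gamma\mu_k/5,\qquad|\sin\theta_k-\sigma_k|\le\cos\theta_k .
$$
Thus $M\le5C/\gamma$, and (12) gives
$$
|S|\le\sqrt{(1080/\gamma)\,EC}+16\,C .
$$

Now let $x$ be centered. We have $\cos\theta_k=\gamma\mu_k/5$, except possibly at the single vertex $o$ when $\gamma\le1$. By (i) and (iv),
$$
C(x)\le(20+49)\,E(x)/\gamma .
$$
Hence (4) and (5) hold with $T=1080/\gamma$ and $b=16$. Lemma 1 gives the theorem with $K=4\pi\cdot18^2\cdot1080$. ∎

**Corollary 1.** *For every connected simple graph with $n\geq 2$, we have $\tau^*\le49K\,W$, where $W=\sum_k1/d_k$. For a $d$-regular graph, $\tau^*=\Theta(1/\sqrt{d\lambda_2})$ and $\tau^*=O(n/d)$, with constants independent of $d$.*

*Proof.* If $\gamma>1$, then $1/\gamma<1\le W$. If $\gamma\le1$, apply Lemma 4(iv) to a minimizer $v$ in (2) with $N(v)=1$. It gives $1\le W\max_kv_k^2\le49W\gamma$. For a regular graph, $\gamma^2=d\lambda_2$ and $W=n/d$. ∎

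The same model makes sense in $\mathbb R^m$:
$$
\dot p_k=-R_k\sum_{l\sim k}(p_k-p_l),\qquad R_k\in SO(m),\quad R_k+R_k^T\succ0.\tag{13}
$$
The energy is again nonincreasing, and $\tau$ is defined as before. The proof of Theorem 1 applies unchanged. For even $m$, we may use the planar design in each of $m/2$ orthogonal planes, so the bounds on $\tau^*$ in Theorem 2 remain valid. Odd dimensions behave differently, because every rotation fixes an axis.

**Theorem 3.** *If $m$ is odd and $n\ge m+1$, then every system (13) has*
$$
\tau\ge\frac1{2m^2\lambda_{m+1}} .
$$

*Proof.* We may assume $\tau<\infty$. Let $H$ be the system operator modulo translations, with the energy norm. Then $\|e^{-tH}\|\le2^{-\lfloor t/\tau\rfloor}$, so $H$ is invertible and $\|H^{-1}\|\le2\tau$.

Let $u_k$ be a unit vector fixed by $R_k$, and put $P(x)=\sum_k(u_k^Tx_k)^2$. Since $R_k$ preserves $u_k^\perp$, we have $\xi^TR_k\xi\ge(u_k^T\xi)^2$ for all $\xi$.

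Given $x$, let $y=H^{-1}x$. Then $(Ly)_k=R_k^T(x_k-a)$ for some $a\in\mathbb R^m$. Therefore
$$
P(x-\mathbf 1\otimes a)\le\sum_k(x_k-a)^T(Ly)_k=\sum_kx_k^T(Ly)_k\le2\tau E(x).\tag{14}
$$

Let $X$ be the span of $m+1$ orthonormal eigenvectors of $L$ for $\lambda_1,\dots,\lambda_{m+1}$, tensored with $\mathbb R^m$. With respect to the Euclidean norm $|x|$, the form $P$ on $X$ has $m(m+1)$ eigenvalues in $[0,1]$. Their sum is $m+1$, because each $u_k$ is a unit vector. The $m$ largest sum to at most $m$, so the next is at least $1/m^2$.

Thus $P(x)\ge|x|^2/m^2$ on a subspace of $X$ of dimension $m+1$. In this subspace, choose $x\ne0$ satisfying the $m$ linear conditions $\sum_k(u_k^Tx_k)u_k=0$. Then $P(x-\mathbf 1\otimes a)\ge P(x)$ for every $a$, while $E(x)\le\lambda_{m+1}|x|^2$. Substituting in (14) proves the claim. ∎

## IV. Examples

### A. Example 1: Regular bipartite graphs

Let $\mathcal G$ be $d$-regular and bipartite, with $n\ge4$. Give the angle $\alpha$ to one side and $-\alpha$ to the other. Let $d=s_1>s_2\ge\cdots$ be the singular values of the biadjacency matrix, so that $\lambda_2=d-s_2$.

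The singular value decomposition splits $DL$ into $2\times2$ blocks with characteristic polynomials
$$
\lambda^2-2d\cos\alpha\,\lambda+d^2-s_j^2 .
$$
Choose $\alpha$ so that $d\cos\alpha=\rho:=\sqrt{\lambda_2(2d-\lambda_2)}$. The eigenvalues are then
$$
0,\qquad2\rho,\qquad\rho\pm\mathrm i\sqrt{s_2^2-s_j^2}\quad(j\ge2).
$$
The calculation parallels the optimal tuning of second-order methods [9].

On an even cycle, $\alpha=\pi/2-2\pi/n$. The asymptotic rate rises from $4\sin^2(\pi/n)$ to $2\sin(2\pi/n)$. For $n=100$, angles of $\pm86.4^\circ$ multiply it by about $31.8$. In three dimensions, by contrast, the cycle has $\lambda_4\le4\lambda_2$, so Theorem 3 allows only a bounded improvement of $\tau$.

### B. Example 2: A simple design with moderate constants

Let $0<\ell\le\min(1,\lambda_2)$, and process a rooted spanning tree from the leaves upward. At each vertex, pair its unpaired children with each other. If one child remains, pair it with the vertex. The pairs are joined by edge-disjoint paths of length at most two, and at most one vertex $o$ is left over.

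Give each pair the angles $\pm\arccos\sqrt\ell$, and set $\theta_o=0$. Then $C(x)\ge\sqrt\ell\,|x|^2$, and
$$
|S(x)|\le\sum_{\text{pairs }kl}|x_k-x_l|(|x_k|+|x_l|)\le2\sqrt{E(x)}\,|x| .
$$
If $\sum_kx_k=0$, the argument for Lemma 4(iv), applied along a simple path of $\mathcal G$, gives $|x_o|^2\le2E(x)/\sqrt{\lambda_2}$. Hence $C(x)\le3E(x)/\sqrt\ell$.

Lemma 1 applies with $T=4/\sqrt\ell$ and $b=0$. It gives an asymptotic rate of at least $\sqrt\ell/32$, and $\tau\le64\pi/\sqrt\ell$. For $\ell=\lambda_2\le1$, this is within a factor $O(\sqrt{d_{\max}})$ of the optimum. Theorem 2 removes that factor.

### C. Example 3: Two bottlenecks

For $h\ge2$, consider two graphs on $2h$ vertices. The *barbell* consists of two copies of $K_h$ joined by an edge. The *double star* consists of two $h$-vertex stars whose centers are joined.

The vector equal to $1$ on one half and $-1$ on the other gives $\lambda_2\le2/h$ and $\gamma^2\le4/W$ for both graphs. Both have diameter $3$, so $\lambda_2\ge2/(3h)$ by the bound $\lambda_2\ge4/(n\operatorname{diam}\mathcal G)$ of [20]. Both also have $h\le\lambda_n\le2h$.

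For the barbell, $2\le W\le4$, so Theorem 2 and Corollary 1 give $\tau^*=\Theta(1)$. For the double star, $W\ge h$ and $\gamma^2\ge\lambda_2$, so $\gamma^2=\Theta(1/h)$.

| Graph | Aligned time $\tau(0)$ | Optimal time $\tau^*$ |
|---|---|---|
| Double star | $\Theta(h)$ | $\Theta(\sqrt h)$ |
| Barbell | $\Theta(h)$ | $\Theta(1)$ |

Misalignment therefore removes the barbell's bottleneck altogether. The example also shows that the orders of $\lambda_2$ and $\lambda_n$ do not determine the order of $\tau^*$.

## V. Discussions

The parameter $\gamma$ has a heuristic explanation. Write (1) as
$$
(\cos\theta_k-\mathrm i\sin\theta_k)\,\dot z_k=-(Lz)_k .
$$
The cosine acts as a drag, and the sine acts as a gyroscopic term. Well-mixed signs cancel the gyroscopic terms on slowly varying configurations, which then feel only the small drag. An agent of degree $d_k$ oscillates locally at a frequency near $d_k$. To damp this motion at rate $\rho$, it needs $\cos\theta_k\approx\rho/d_k$. The slowest collective motion then has rate about $\gamma^2/\rho$, and the two rates balance at $\rho=\gamma$.

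The acceleration has a cost. By [2, Theorem 4], the agents meet at
$$
\sum_ke^{-\mathrm i\theta_k}z_k(0)\Big/\sum_ke^{-\mathrm i\theta_k},
$$
which can be far from the centroid. On the even cycle, initial positions in the unit disk can give a meeting point at distance $\cot(2\pi/n)$ from it. The design is thus suited to agreement, and not to averaging of planar positions. It also requires a fixed, known graph and accurately set angles. The advice of [2] to keep accidental misalignments small is unaffected.

Three limitations remain. First, the constant $K$ from our proof is about $4.4\times10^6$, and we have not tried to reduce it. Second, the lower bounds concern $\tau$. We do not prove the corresponding limit on the asymptotic rate, which for a non-normal matrix can be much larger than $1/\tau$. Third, we have not determined the optimum when some agents have $\cos\theta_k<0$, the mixed regime of [2, Remark 1]. Theorem 1 shows that such agents could beat the order $1/\gamma$ only through unbounded transient growth of the energy.

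## VI. Conclusion

On every connected unweighted undirected graph, the best constant planar misalignment with angles below $\pi/2$ gives consensus time of order $1/\sqrt{\lambda_2(\Delta L)}$. This order is optimal among all controls that obey the same speed bound and do not increase the energy. Sharp constants, weighted graphs, and the exact order in odd dimensions are left open.

## References

[1] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[2] H.-S. Ahn, M. H. Trinh and B.-H. Lee, "Consensus under misaligned orientations," arXiv:1709.02604, 2017.

[3] W. Ren, "Collective motion from consensus with Cartesian coordinate coupling," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[4] Z. Meng, B. D. O. Anderson and S. Hirche, "Formation control with mismatched compasses," *Automatica*, vol. 69, 2016.

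[5] D. Wang, W. Chen and L. Qiu, "Synchronization of diverse agents via phase analysis," arXiv:2211.04261, 2022.

[6] Z. Li, C. Li and R. T. Rajan, "On the stability of consensus control under rotational ambiguities," arXiv:2409.11979, 2024.

[7] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, vol. 53, 2004.

[8] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717, 2012.

[9] S. Muthukrishnan, B. Ghosh and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, vol. 31, 1998.

[10] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402, 2014.

[11] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, vol. 55, 2017.

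[12] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. ACM STOC*, 1999.

[13] A. Eberle and F. Lörler, "Non-reversible lifts of reversible diffusion processes and relaxation times," arXiv:2402.05041, 2024.

[14] T. Lelièvre, F. Nier and G. A. Pavliotis, "Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion," *J. Stat. Phys.*, vol. 152, 2013.

[15] L. M. Lovász, C. Thomassen, Y. Wu and C.-Q. Zhang, "Nowhere-zero 3-flows and modulo $k$-orientations," *J. Combin. Theory Ser. B*, vol. 103, 2013.

[16] M. Hasanvand, "Modulo orientations with bounded out-degrees and modulo factors with bounded degrees," arXiv:1702.07039, 2017. Numbering refers to the version with this title.

[17] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

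[19] D. Coppersmith, U. Feige and J. Shearer, "Random walks on regular and irregular graphs," *SIAM J. Discrete Math.*, vol. 9, 1996.

[20] B. Mohar, "Eigenvalues, diameter, and mean distance in graphs," *Graphs Combin.*, vol. 7, 1991.
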